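# THE REALIZATION PROBLEM FOR COLOR COUNTS OF SPANNING TREES

Claude

*Autonomous unpublished manuscript*

Let the edges of a connected graph, parallel edges allowed, be divided into $p$ categories (colors). Each spanning tree has a vector of $p$ color counts. We ask which sets of vectors come from graphs in this way.

For $p\le 3$ the set of integer bases of every integer polymatroid does. For $p=4$ such a set comes from a graph if and only if the polymatroid satisfies Ingleton's inequalities and the set is not a translate of the six vertices of one octahedron. For every sufficiently large constant $p$ the question is NEXP-complete when the polymatroid is given by its $2^p$ values in binary, and it is undecidable whether a linear inequality between these values holds for all graphs.

*Keywords:* spanning tree, polymatroid, Ingleton's inequality, NEXP-completeness

*AMS Subject Classification:* 05C05, 05B35, 68Q17

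## 1. INTRODUCTION

Let $G=(V,E)$ be a connected graph, possibly with parallel edges. Let $S_1,\dots,S_p$ be a partition of $E$ into categories, some of which may be empty. Put $N=\{1,\dots,p\}$ and
$$\Phi(G)=\{(|T\cap S_1|,\dots,|T\cap S_p|):\ T\text{ is a spanning tree of }G\}.$$
The color-balanced spanning tree problem of Berežný and Lacko [1] asks for the minimum $f(G)$ of $\max_i x_i-\min_i x_i$ over $x\in\Phi(G)$. Their last algorithm rests on the fact that $\Phi(G)$ is an interval when $p=2$ [1, Lemma 5.1]. Conversely, every interval occurs. We study this converse for more categories.

For $A\subseteq N$ let $c_G(A)$ be the number of components of $(V,\bigcup_{i\in A}S_i)$, and let $h_G(A)=|V|-c_G(A)$. Then $h_G$ is an integer polymatroid. By the matroid intersection theorem $\Phi(G)=B(h_G)$ (see [5, 8]), where
$$B(h)=\Big\{x\in\mathbb Z_+^p:\ \sum_{i\in A}x_i\le h(A)\text{ for all }A,\ \sum_{i\in N}x_i=h(N)\Big\}.$$
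An integer polymatroid $h$ is determined by $B(h)$. Our question is therefore the following one:
$$\text{given }h:2^N\to\mathbb Z,\text{ is there a graph }G\text{ with }h_G=h\,?\tag{1}$$
If there is, we call $h$ *realizable*.

Earlier work concerns subspaces and random variables in place of graphs. In [7] it was shown that the rank functions of four subspaces generate the cone given by the polymatroid inequalities and those of Ingleton [9]; see also [12]. With a growing ground set, recognizing entropic or almost multilinear matroids is undecidable [11]. Recently Chen [2, 3] proved that linear information and rank inequalities are undecidable on a fixed ground set, and described the linear images of the corresponding cones. His counterexamples are subspace arrangements, so they do not decide what holds for graphs. We know of no earlier hardness result for recognizing a fully specified rank function on a fixed ground set.

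In this paper we solve problem (1) for $p\le4$ (Section 2). We then show that numbers of components can describe a labeled grid (Section 3). For a sufficiently large constant $p$ this makes the linear inequalities for $h_G$, and the linear lower bounds for $f(G)$, undecidable (Section 4). It also makes problem (1), with binary input, NEXP-complete (Section 5), so that by the nondeterministic time hierarchy theorem it is not in NP. We do not compute the threshold for $p$, and we leave open the values between 5 and this threshold.

## 2. AT MOST FOUR CATEGORIES

Write $u_{k,A}(B)=\min\{k,|A\cap B|\}$ and $u_A=u_{1,A}$. The function $u_A$ is realized by parallel edges, one for each category in $A$. Put
$$t_i=h(N)-h(N\setminus i),\qquad \bar h=h-\sum_i t_iu_{\{i\}}.$$
For a polymatroid $h$, the set $B(\bar h)$ is the translate of $B(h)$ in which every coordinate has minimum 0.

**Lemma 2.1.** A sum of realizable functions is realizable. An integer polymatroid $h$ is realizable if and only if $\bar h$ is.

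Proof. Gluing two graphs at one vertex adds their functions. If $t_i>0$ for $h=h_G$, some edge of $S_i$ joins two components of $G-S_i$. Contracting it and deleting loops subtracts $u_{\{i\}}$ from $h_G$. □

Let $I(i,j|B)=h(B\cup i)+h(B\cup j)-h(B\cup ij)-h(B)$. Polymatroids are the functions with $h(\emptyset)=0$ and
$$t_i\ge0,\qquad I(i,j|B)\ge0\quad(i\ne j,\ i,j\notin B).\tag{2}$$
For $N=\{i,j,k,l\}$, Ingleton's inequalities are
$$I(i,j|k)+I(i,j|l)+I(k,l|\emptyset)-I(i,j|\emptyset)\ge0.\tag{3}$$
They hold for subspaces [9], and hence for graphs. By [7, 12], the real cone $\mathcal K$ defined by (2) and (3) for $p=4$ is generated by the following 35 functions:

- the functions $u_A$ with $A\neq\emptyset$, $u_{2,A}$ with $|A|=3$, and $u_{3,N}$, which we call *light*;
- the function $U=u_{2,N}$;
- the rank functions $\pi_{ij}$ of the loopless matroids of rank 2 whose only parallel pair is $ij$;
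- the functions $\alpha_i(B)=\min\{2,|B|+|B\cap i|\}$ and $\beta_i(B)=\min\{3,|B|+|B\cap i|\}$.

The set $B(U)$ consists of the six 0/1 vectors with two ones, which form an octahedron.

**Lemma 2.2.** Every integer function $h\in\mathcal K$ is a nonnegative integer combination of the 35 generators.

Proof. On a light generator, every left side in (2) and (3) equals 0 or 1. For (2) this is true of all matroids. The left side of (3) equals 1 on $u_A$ if $A=\{i,j\}$ or $\{k,l\}\subseteq A\ne N$, and on $u_{2,A}$ if $i,j\in A$. It equals 0 on the other light generators.

We use induction on $h(N)$. Suppose a light $g$ has a positive coefficient in some nonnegative real representation of $h$. Each left side that is 1 on $g$ is then a positive integer on $h$. So $h-g\in\mathcal K$ and induction applies.

Suppose that no representation contains a light generator. The identities
$$\begin{aligned}
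\alpha_1+\alpha_2&=u_{123}+u_{124}+U,&\beta_1+\beta_2&=u_{2,123}+u_{2,124}+U,\\
\alpha_1+\beta_1&=u_{12}+u_{13}+u_{14}+U,\quad&\alpha_1+\beta_2&=u_{12}+\pi_{13}+\pi_{14}
\end{aligned}$$
and their symmetric versions show that a representation contains at most one of the eight functions $\alpha_i,\beta_i$. The expression $\sum_ih(i)-2h(N)$ is $\pm1$ on these eight and 0 on $U$ and $\pi_{ij}$, so the coefficient of that function is an integer. After subtracting it, the coefficient of $\pi_{ij}$ is the integer $I(i,j|\emptyset)$. What remains is an integer multiple of $U$. □

**Theorem 2.3.** For $p\le3$ every integer polymatroid is realizable. For $p=4$ an integer polymatroid $h$ is realizable if and only if it satisfies (3) and $\bar h\ne U$.

Proof. Let $p=4$. A realization of $U$ would have four pairwise nonparallel edges on three vertices. With Lemma 2.1 this proves necessity.

All other generators are realizable. A triangle gives $u_{2,A}$, a 4-cycle gives $u_{3,N}$, and a triangle with one doubled edge gives $\pi_{ij}$. For $\alpha_i$ take a triangle in the other three categories and double two of its edges in category $i$. For $\beta_i$ take $K_4$ with a triangle in category $i$ and one edge in each other category.

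For $m=2,3$ we realize $mU$ by the classical matchings $S_i=\{xy: x+y=i,\ x\neq y\}$ on $\mathbb Z_{2m+1}$. Any two of them form a connected graph, since $2m+1$ is prime. Hence $mU$ is realizable for all $m\ge2$. Further realizations are listed below, with vertices written as digits.

| function | $S_1$ | $S_2$ | $S_3$ | $S_4$ |
|---|---|---|---|---|
| $U+u_{12}$ | 01, 23 | 02, 13 | 03 | 12 |
| $U+u_{123}$ | 01, 12 | 01, 23 | 12, 23 | 03 |
| $U+u_{2,123}$ | 14, 23 | 02, 34 | 04, 13 | 01 |
| $U+\pi_{12}$ | 01, 13 | 04, 13 | 14, 23 | 02, 34 |
| $U+\alpha_4$ | 14, 23 | 02, 34 | 04, 13 | 01, 12, 24 |
| $U+\beta_4$ | 02, 34 | 14, 25 | 03, 15 | 01, 23, 45 |

Moreover $U+u_N=u_{123}+\alpha_4$ and $U+u_{3,N}=u_{2,123}+\beta_4$. Thus $U+g$ is realizable for every generator $g$ except the $u_{\{i\}}$. By Lemmas 2.1 and 2.2, an integer $h\in\mathcal K$ is realizable unless it is the sum of one $U$ and some functions $u_{\{i\}}$, in which case $\bar h=U$.

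For $p\le3$ add empty categories. Then (3) follows from (2), and $\bar h\ne U$. □

**Remark 2.1.** For $p\le 4$ we have obtained all realizable functions as sums from a finite list. This is impossible for $p=6$. Take three copies of $\mathbb Z_q$, with $q>6$ prime, and join each copy cyclically to the next by the matchings $x\mapsto x+1$ and $x\mapsto x+2$. Any three of these six categories form a connected graph, and $h_G/q\to u_{3,N}$. A finite list would generate a closed rational cone, so some $mu_{3,N}$ with $m\ge1$ would be realizable, by six forests with $m$ edges each. But each of the $3m+1$ vertices would meet at least four categories, while the degree sum is only $12m$.

## 3. ENCODING GRIDS BY CATEGORIES

Fix $s$ and let $K=\{00,10,01,11\}\subset\mathbb Z^2$. A *symbol* is a string of $s$ bits, and a *window* is a quadruple $P=(P_\kappa)_{\kappa\in K}$ of symbols. Fix a set of *allowed* windows; the others are *forbidden*. Constants in $O(\cdot)$ may depend on these data.

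A *grid* is a finite set $\Omega$ with two permutations $a,b$ and a labeling $\lambda$ by symbols. The window at $v\in\Omega$ is $(\lambda(v),\lambda(av),\lambda(bv),\lambda(abv))$. The point $v$ is *good* if this window is allowed and $abv=bav$. Otherwise it is *bad*.

We use $p=12+4s$ categories. The twelve *frame* categories form three groups $C_i=\{\mu^i_\kappa:\kappa\in K\}$, $i=1,2,3$. The *label* categories are $\nu_{\kappa,j}$ with $\kappa\in K$ and $1\le j\le s$. Composing permutations along a triangle of classes is the Dowling construction, used for a similar purpose in [11].

A labeling $\lambda$ of $\mathbb Z^2$ defines an infinite graph $G(\lambda)$ on three copies $V_1,V_2,V_3$ of $\mathbb Z^2$. The categories $\mu^3_\kappa$, $\mu^2_\kappa$, $\mu^1_\kappa$ are the matchings $x\mapsto x+\kappa$ from $V_1$ to $V_2$, from $V_1$ to $V_3$ and from $V_3$ to $V_2$, respectively. The category $\nu_{\kappa,j}$ joins $y-\kappa\in V_1$ to $y\in V_2$ whenever bit $j$ of $\lambda(y)$ is 1.

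Suppose $\lambda$ is invariant under $d\mathbb Z^2$. Let $\varphi_\lambda(A)$ be the number of finite components formed by the categories in $A$, counted modulo $d\mathbb Z^2$. Put $\rho_\lambda(A)=3d^2-\varphi_\lambda(A)$.

**Lemma 3.1.** For every integer $z\ge1$ there is a realizable function $h_{\lambda,z}$ with $\|h_{\lambda,z}-z^2\rho_\lambda\|_\infty\le3zd$.

Proof. The quotient of $G(\lambda)$ by $zd\,\mathbb Z^2$ is connected and has $3z^2d^2$ vertices. A finite component formed by $A$ is fixed by no nonzero translation, so these components give $z^2\varphi_\lambda(A)$ components in the quotient. In an infinite component some coordinate takes $zd$ consecutive values. Its image has at least $zd$ vertices, so there are at most $3zd$ such images. □

In the other direction, a count of degrees recovers a grid from an arbitrary graph.

**Lemma 3.2.** There are integer linear forms $\Pi$ and $F_P$ in variables $c(A)$, $A\subseteq N$, with the following properties.

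(a) For every graph $G$ we have $\Pi(c_G)\ge0$, and there is a grid with $O(\Pi(c_G))$ bad points in which each window $P$ occurs $F_P(c_G)+O(\Pi(c_G))$ times.

(b) For periodic $\lambda$, the value $F_P(\varphi_\lambda)$ is the number of occurrences of $P$ per period, and $\Pi(\varphi_\lambda)$ is the number of occurrences of forbidden windows per period.

Proof. We may assume that each category of $G$ is a forest. An *edit* adds or deletes an edge or adds an isolated vertex. It changes each $c(A)$ by at most 1.

*Step 1: the frame.* Let $\mathcal Z$ be the family of all sets of four frame categories other than $C_1,C_2,C_3$. Put
$$\gamma=\sum_{Z\in\mathcal Z}c(Z),\qquad D_1=2\sum_{\mu\text{ frame}}\big(c(\emptyset)-c(\mu)\big)-8c(\emptyset)+9\gamma .$$
If $\deg v$ counts the frame edges at $v$, then $D_1=\sum_v(\deg v-8)+9\gamma$.

Put $v$ into $V_i$ if it meets no edge from $C_i$ and exactly one edge of each other frame category. Call the remaining vertices irregular. An irregular vertex of degree at most 8 is isolated in some $Z\in\mathcal Z$, so there are at most $\gamma$ of them. Hence
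$$\sum_v\max\{\deg v-8,0\}+\gamma\le D_1 .$$
So there are at most $D_1$ irregular vertices, and they meet at most $9D_1$ frame edges. A frame edge of category $\mu$ inside $V_i$ is a component for any $Z$ consisting of $\mu$ and three members of $C_i$. There are thus at most $\gamma$ edges of this kind.

Delete the edges of both kinds. Each category of $C_i$ is now a matching between the two classes other than $V_i$, and it covers all but $O(D_1)$ of their vertices. Put the irregular vertices into $V_1$, equalize the classes by new vertices, and complete the matchings to perfect ones. This takes $O(D_1)$ edits in all.

*Step 2: the labels.* Put
$$D_2=\sum_{\kappa,j}\big(c(\mu^3_\kappa)-c(\mu^3_\kappa,\nu_{\kappa,j})\big),\qquad D=D_1+D_2.$$
In error terms, $D$ means the value $D(c_G)$ on the original graph. Each term $t$ of $D_2$ is nonnegative, and after Step 1 it is $O(D)$. The edges of $\nu_{\kappa,j}$ not parallel to edges of $\mu_\kappa^3$ have rank $t$ when $\mu^3_\kappa$ is contracted. They therefore meet at most $4t$ vertices, and as they form a forest, there are at most $4t$ of them. Delete them. The resulting graph $G'$ is $O(D)$ edits away from $G$.

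The *pattern* of a vertex of $G'$ is the window whose bit $(\kappa,j)$ tells whether the vertex meets $\nu_{\kappa,j}$. Let $i\in\{1,2\}$. The group $C_i$ splits $V\setminus V_i$ into at most $c(Z)=O(D)$ components, where $Z\in\mathcal Z$ has three members in $C_i$. So for a set $B$ of label categories, $c(C_i\cup B)$ counts the vertices of $V_i$ meeting no edge from $B$, up to $O(D)$. Inclusion–exclusion gives forms $F^i_P$ that count the vertices of $V_i$ with pattern $P$, up to $O(D)$. Put $F_P=F_P^1$.

*Step 3: the defects.* Let
$$D_3=\sum_{\kappa,\kappa',\kappa+\kappa'\in K}\big(c(\emptyset)-3c(\mu^1_\kappa,\mu^2_{\kappa'},\mu^3_{\kappa+\kappa'})\big)+\sum_{P\text{ forbidden}}F^1_P+\sum_{P\text{ nonconstant}}F^2_P ,$$
where a window is constant if its four symbols are equal. Regard the matchings of $G'$ as bijections, directed as in $G(\lambda)$. In $G'$ a term of the first sum equals $3(|V_1|-r)$, where $r$ is the number of cycles of $(\mu^3_{\kappa+\kappa'})^{-1}\mu^1_\kappa\mu^2_{\kappa'}$. This is at least the number of points moved by that permutation.

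Let $\varepsilon$ be the total number of these moved points, of vertices of $V_1$ with forbidden patterns, and of vertices of $V_2$ with nonconstant patterns. Then $\varepsilon\le D_3(c_G)+O(D)$. Put $\Pi=D_3+CD$, with an integer constant $C$ so large that always $\Pi(c_G)\ge\varepsilon+D(c_G)$.

*Step 4: the grid.* Identify the three classes with one set $\Omega$ so that $\mu^1_{00}$ and $\mu^2_{00}$ become the identity. Let $a=\mu^3_{10}$ and $b=\mu^3_{01}$, and let $\lambda(y)$ be entry 00 of the pattern of $y\in V_2$.

The terms of $D_3$ with $\kappa=00$ or $\kappa'=00$ show that $\mu^1_\kappa,\mu^2_\kappa,\mu^3_\kappa$ agree outside $O(\varepsilon)$ points. The other two terms of the first sum then give $\mu^3_{11}=ab=ba$ outside $O(\varepsilon)$ points. The patterns of $x\in V_1$ and $\mu^3_\kappa x\in V_2$ have the same entry $\kappa$. So, with $O(\varepsilon)$ exceptions, the window at $x$ is the pattern of $x\in V_1$, and $x$ is good. This proves (a).

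In $G(\lambda)$ no $Z\in\mathcal Z$ has a finite component, because $Z$ contains two matchings from one group and one from another. So $D_1$, $D_2$ and the first sum in $D_3$ vanish on $\varphi_\lambda$, and the counts of Step 2 are exact. The patterns in $V_1$ are the windows of $\lambda$, and those in $V_2$ are constant. This proves (b). □

## 4. LINEAR INEQUALITIES FOR A LARGE CONSTANT NUMBER OF CATEGORIES

We now draw computations in the grid, using the standard encoding by tiles. Undecidability for local statistics of bounded-degree graphs appears in [4], and selecting the input by a quadratic expression appears in [2, 3].

Let $M$ be a nondeterministic Turing machine with a one-way infinite tape and unary input. Once it accepts, its head stays in place. A *tile* describes one cell during one legal step. It records the contents before and after the step, including the state if the head is there. On its left and right sides it records the state and direction of a crossing head, if any. Any of its four sides may be declared *outer*, and no head crosses an outer side.

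A symbol consists of a *mark* bit, three *line* bits (horizontal, vertical, diagonal), and the code of a tile, with zeros standing for no tile. A window of such symbols is allowed if it obeys the following rules.

- **R1.** If $P_{00}$ is marked, then $P_{10}$ is marked if and only if $P_{01}$ is.
- **R2.** If $P_{01}$ is marked and $P_{00}$ is not, then either $P_{11}$ is marked and $P_{10}$ is not, or $P_{11}$ has the vertical and diagonal bits.
- **R3.** If $P_{10}$ is marked and $P_{00}$ is not, then either $P_{11}$ is marked and $P_{01}$ is not, or $P_{11}$ has the horizontal bit.
- **R4.** Marked symbols have no line bits. The symbol $P_{00}$ agrees with $P_{10}$, $P_{01}$, $P_{11}$ in the horizontal, vertical, diagonal bit, respectively.
- **R5.** If $P_{00}$ has a tile whose right (top) side is not outer, then $P_{10}$ ($P_{01}$) has a matching tile whose left (bottom) side is not outer. The two tiles agree on which of their bottom and top (left and right) sides are outer.
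- **R6.** A symbol with the horizontal and vertical bits has a tile with outer left and bottom sides, which starts with 1 and the head in the initial state. A tile with outer top side ends with no head or an accepting head.
- **R7.** Let $P_{00}$ have a tile with outer bottom side. If it starts with 1, its right side is not outer. If its right side is not outer, the tile of $P_{10}$ starts without a head. That tile starts with 1 if $P_{00}$ does and $P_{10}$ has no diagonal bit, and with a blank otherwise.

For $1\le m<w$, an *$(m,w)$-picture* $X$ is a labeling of $\mathbb Z^2$ with period $d=4w$. It consists of the following objects and their translates by $d\mathbb Z^2$:

- marks on the triangle $Q_m=\{(i,j): i,j\ge0,\ i+j<m\}$;
- the horizontal line $j=m$, the vertical line $i=m$ and the diagonal line $i-j=m$;
- arbitrary tiles, or none, on the square $[m,m+w)^2$.

All other bits are 0. Let $X^-$ be $X$ with the marks erased. Both $X$ and $X^-$ obey R1–R4, and the other rules ignore marks, so they have forbidden windows at the same places. Call $X$ *accepting* if the square records an accepting computation on input $m$, with outer sides exactly on its boundary. In that case there are no forbidden windows.

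Give each window the weight
$$\omega_n(P)=2[P_{00}\text{ marked}]-(2n+1)[P_{01}\text{ marked},\ P_{00}\text{ not}]+(n^2-1)[P_{01}\text{ marked},\ P_{00},P_{11}\text{ not}],$$
where brackets denote indicators. The weight of $X^-$ is 0, and the weight of $X$ per period is
$$m(m+1)-(2n+1)m+n^2-1=(m-n)^2-1.\tag{4}$$

**Lemma 4.1.** If $M$ does not accept $n\ge1$, then every grid with $e$ bad points has total weight at least $-O(n^3e)$.

Proof. Let $Q$ be the set of marked points. Put $J=\{u\in Q:b^{-1}u\notin Q\}$ and $R=\{v: bv\in Q;\ v,abv\notin Q\}$. The total weight is
$$W=2|Q|-(2n+1)|J|+(n^2-1)|R|.$$
The set $J$ splits into full cycles of $a$ and maximal *runs* $u,au,\dots,a^{m-1}u$. If $u'$ is the last point of a run and $b^{-1}u'$ is good, then $b^{-1}u'\in R$ by R2 and R4. So there are at most $|R|+e$ runs.

Call $u\in J$ *safe* if all points $x_{ij}=b^ja^iu$ with $-1\le i,j\le2n$ are good. Only $O(n^2e)$ points are unsafe. For a safe $u$, commutation gives $ax_{ij}=x_{i+1,j}$, so the rules apply to the array $(x_{ij})$ as in the plane.

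Let $\ell(u)$ be the number of consecutive points $u,au,\dots$ in $J$, capped at $n+1$. If $u$ is safe, R1 shows that $x_{ij}\in Q$ whenever $i,j\ge0$ and $i+j<\ell(u)$. The maximal marked columns $u,bu,\dots$ for different $u\in J$ are disjoint. Therefore
$$2|Q|-(2n+1)|J|\ge\sum_{u\in J}(2\ell(u)-2n-1)-O(n^3e).$$
A full cycle contributes a positive amount to this sum. A run of length $m\le n+1$ contributes $(m-n)^2-n^2$, and a longer run contributes more than $1-n^2$. Thus $W\ge-r-O(n^3e)$, where $r$ counts the runs of length exactly $n$ with a safe first point. It remains to show that $r\le e$.

Let $u=x_{00}$ start such a run. By R2, the point $x_{n0}$ has the vertical and diagonal bits, so it is unmarked. By R1, for $i,j\ge0$ the point $x_{ij}$ is marked if $i+j<n$ and unmarked if $i+j=n$. The point $x_{-1,0}$ is unmarked too. Otherwise, as it is not in $J$, the point $x_{-1,-1}$ would be marked, and R1 would mark $x_{0,-1}$.

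Applying R3 successively at $x_{-1,0},\dots,x_{-1,n-1}$ gives the horizontal bit at $x_{0n}$. By R4, the point $o=x_{nn}$ has the horizontal and vertical bits. Also by R4, the point $a^io=x_{n+i,n}$ has the diagonal bit for $i=n$ but not for $0\le i<n$. Different runs give different points $o=b^na^nu$.

From any point $v$, apply $b^{-1}$ until a tile with outer bottom side is first reached, and then $a^{-1}$ until a tile with outer left side is first reached. Zero steps are allowed. The resulting point, if there is one, *owns* $v$. Since each point has at most one owner, it suffices to show that $o$ owns a bad point.

Suppose it does not. By R6 it owns itself. Walk from $o$ by $a$ as long as the right side of the current tile is not outer. By R5 every new point has an outer bottom side and a non-outer left side, so it is owned by $o$ and differs from $o$. The walk ends, because $a$ permutes a finite set. In the same way the walk by $b$ from each of these points $a^io$ stays among points owned by $o$ and ends at an outer top side.

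All these points are good, so $a(b^ja^io)=b^ja^{i+1}o$ for them. By R5 the columns have equal heights and the tiles form a matching rectangle. By R6 and R7 it records an accepting computation on input $n$, a contradiction. □

Put $\Lambda_n=\sum_P\omega_n(P)F_P+Cn^3\Pi$ with a large integer constant $C$. Let $L_n(h)$ be the linear form obtained from $\Lambda_n$ by the substitution $c(A)=h(N)-h(A)$. Its coefficients are $O(n^3)$.

If $M$ does not accept $n$, Lemmas 3.2(a) and 4.1 give $\Lambda_n(c_G)\ge0$ for every $G$. Apply this to $t$ glued copies of $G$, for which $c(A)=t(h_G(N)-h_G(A))+1$, and let $t\to\infty$. We obtain
$$L_n(h)\ge0\quad\text{for all realizable }h,\text{ if }M\text{ does not accept }n.\tag{5}$$
Since $\varphi_\lambda(N)=0$, we have $L_n(\rho_\lambda)=\Lambda_n(\varphi_\lambda)$. Lemma 3.2(b) and (4) give
$$\begin{aligned}L_n(\rho_X-\rho_{X^-})&=-1&&\text{for every }(n,w)\text{-picture }X,\\ L_n(\rho_{X^-})&=0&&\text{for every accepting }(m,w)\text{-picture }X.\end{aligned}\tag{6}$$

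**Theorem 4.2.** For every sufficiently large constant $p$, it is undecidable whether a given integer linear form $L$ satisfies $L(h_G)\ge0$ for all graphs $G$ with $p$ categories. It is also undecidable whether $f(G)\ge L(h_G)$ for all such graphs.

Proof. Let $M$ accept a nonrecursive set, and let $p=12+4s$. Consider the linear form $h\mapsto L_n(\bar h)$. If $n$ is not accepted, this form is nonnegative on realizable functions by (5) and Lemma 2.1. Hence $f(G)\ge0\ge-L_n(\bar h_G)$ for all $G$.

If $n$ is accepted, take an accepting $(n,w)$-picture $X$. Then $L_n(\rho_X)=-1$ by (6), and $\bar\rho_X=\rho_X$ because $\varphi_X(N\setminus i)=0$ for all $i$. Lemma 3.1 with large $z$ gives a graph $G$ with $L_n(\bar h_G)<0$. Pendant edges do not change $\bar h_G$, and by attaching them we can make the color counts of one spanning tree equal. Then $f(G)=0<-L_n(\bar h_G)$.

For larger $p$, apply the same forms to the restriction of $h$ to the first $12+4s$ categories. A restriction of a realizable function is realizable: delete the other categories and glue the components at a vertex. □

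## 5. COMPUTATIONAL COMPLEXITY OF THE REALIZATION PROBLEM

A reduction to problem (1) must write down all $2^p$ values without knowing the computation of $M$. The next lemma shows that the effect of the marks does not depend on the computation. The rest will be hidden in a sum of fixed unmarked pictures.

We use two facts about Presburger arithmetic, the first-order theory of the integers with addition and order. Every congruence on the monoid $\mathbb Z_+^k$ is semilinear, and hence definable in it [6]. If a definable set depending on one parameter $m$ is always finite, then its size is a quasi-polynomial in $m$ for large $m$, that is, a polynomial on each residue class of some modulus [13].

**Lemma 5.1.** There are a constant $m_0$ and a vector $\delta(m)$ of quasi-polynomials such that $\rho_X-\rho_{X^-}=\delta(m)$ for every $(m,w)$-picture $X$ with $m\ge m_0$.

Proof. Fix $A\subseteq N$ and keep only the categories in $A$. Distances refer to the maximum norm, in which every edge has length at most 1. A *block* is a component formed by the frame edges. A block with two vertices in one class $V_i$ is fixed by a nonzero translation, so finite blocks have at most three vertices. Let $H_m$ be the graph of the labeling that consists only of the three lines $j=m$, $i=m$ and $i-j=m$.

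*The finite components of $H_m$ have size $O(1)$.* A path in such a component has at most two consecutive frame edges. Each label edge belongs to one line and has an end on it. So the path can pass from edges of one line to edges of another only near one of the three crossings, and this happens $O(1)$ times. In between, it stays within distance 3 of one line and uses a subgraph invariant under translations along that line. No two of its vertices there differ by such a translation, since the component would then be infinite. So the path has length $O(1)$. The claim follows, because degrees are bounded.

For $y\in Q_m$, the *star* of $y$ is the set of edges added by marking $y$. If $A$ contains no category of the mark bit, then $\delta(m)(A)=0$, so assume that the stars are nonempty. Let $r_1(m)$ be the number of finite components of $H_m$ met by stars. Let $r_2(m)$ be the number of finite components containing a star after all stars are added to $H_m$.

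Within distance $m/2$ of $Q_m$, the labeling $X^-$ consists of the three lines only. These neighborhoods are disjoint for different translates of $Q_m$. Also $H_m$ is a subgraph of $G(X^-)$. So for large $m$, a finite component of $H_m$ met by a star is a component of $G(X^-)$, while an infinite one remains infinite. Consequently
$$\rho_X(A)-\rho_{X^-}(A)=r_1(m)-r_2(m).$$

As the finite components of $H_m$ are bounded, the relation "lie in the same finite component of $H_m$" is definable from the coordinates and $m$. Representing a component by its lexicographically first vertex, we see that $r_1(m)$ is the size of a definable set.

If one star meets an infinite block, then all do, and $r_2=0$. Otherwise there is a finite set $\Sigma\subset\mathbb Z^2$, independent of $m$, such that the stars of $y$ and $y'$ meet a common block exactly when $y-y'\in\Sigma$. Identify $(i,j)\in Q_m$ with $(i,j,m-1-i-j)\in\mathbb Z_+^3$. The relation "joined by steps from $\Sigma$ within $Q_m$" is a congruence on $\mathbb Z_+^3$, since adding a nonnegative vector to a chain of steps gives another chain. It is therefore definable.

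Let $\sim$ be the equivalence on $Q_m$ generated by this relation and by "the stars meet a common finite component of $H_m$". The second relation adds something only for points within distance $O(1)$ of a line. There are $O(1)$ such points, because the lines pass $Q_m$ only near its corners. So $\sim$ is a composition of boundedly many definable relations, and is definable. Finally, $r_2(m)$ counts the classes of $\sim$ in which no star meets an infinite component of $H_m$. It is thus also the size of a definable set, and [13] applies to both numbers. □

Let $\mathsf E$ and $\mathsf{NE}$ denote deterministic and nondeterministic time $2^{O(k)}$ on inputs of length $k$. Fix a set $\mathcal L$ of positive integers which, written in binary, is complete for $\mathsf{NE}$ under linear-time reductions. The halting problem for nondeterministic machines with a binary time bound gives such a set, and it is NEXP-complete. Choose $M$ and an integer $q\ge2$ so that $M$ accepts exactly $\mathcal L$, in unary, and accepts each $n\in\mathcal L$ with $n\ge2$ in fewer than $n^q$ steps.

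The vectors $\rho_{X^-}$ of all accepting pictures generate a subgroup of $\mathbb Z^{2^p}$. Finitely many of them, say $\rho_1,\dots,\rho_k$, generate it. Expressing a basis of the subgroup through these, we see that each of its elements $g$ equals $\sum_j y_j\rho_j$ with integers $y_j=O(\|g\|_\infty)$.

The following algorithm contains $\delta$, the vectors $\rho_j$ and three integer constants $c_1,c_2,c_3$ as fixed finite data. We need only their existence. The finitely many inputs $n<m_0$ are handled by a table, and we may assume $m_0\geq 2$.

**Algorithm Reduce**

> **Input:** an integer $n\ge m_0$ in binary.
> **Output:** a function $h^*:2^N\to\mathbb Z$.
> **K0:** $w:=n^q$, $\ z:=c_3n^3w^2$
> **K1:** $\psi:=\delta(n)+c_1w^2(\rho_1+\dots+\rho_k)$
> **K2:** $h^*:=z^2\psi+c_2zw^2\sum_{A\ne\emptyset}u_A$

It runs in time polynomial in $\log n$, and the values of $h^*$ are bounded by $n^{O(1)}$.

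**Theorem 5.2.** For every sufficiently large constant $p$, problem (1) with the values of $h$ in binary is NEXP-complete under polynomial-time many-one reductions.

Proof. The problem is in $\mathsf{NE}$: guess a graph on $h(N)+1$ vertices whose categories are forests. For hardness we show that $h^*$ is realizable if and only if $n\in\mathcal L$. Larger $p$ is then handled by empty categories.

Let $n\in\mathcal L$, and take an accepting $(n,w)$-picture $X$. Write $\rho_{X^-}=\sum_jy_j\rho_j$. Since $\|\rho_{X^-}\|_\infty\le48w^2$, we have $|y_j|\le c_1w^2$ for a suitable $c_1$. By Lemma 5.1,
$$\psi=\rho_X+\sum_j(c_1w^2-y_j)\rho_j ,$$
and the coefficients here are nonnegative integers. Lemmas 2.1 and 3.1 give a realizable $h$ with $\|z^2\psi-h\|_\infty=O(zw^2)$.

By Möbius inversion, the functions $u_A$ form a basis of the group of integer set functions vanishing on $\emptyset$. So $z^2\psi-h=\sum_Ae_Au_A$ with integers $|e_A|\le c_2zw^2$, for a suitable $c_2$ independent of $c_3$. Hence
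$$h^*=h+\sum_{A\ne\emptyset}(c_2zw^2+e_A)u_A$$
is realizable.

Let $n\notin\mathcal L$. Lemma 5.1 and (6), applied to a picture without tiles, give $L_n(\delta(n))=-1$. Also $L_n(\rho_j)=0$ by (6). Therefore
$$L_n(h^*)=-z^2+O(n^3zw^2)<0$$
for a suitable $c_3$. By (5), $h^*$ is not realizable. □

**Remark 5.1.** In the second case $h^*$ lies outside the closed convex cone of realizable functions. So it is NEXP-hard also to decide realizability up to a positive multiple, or membership in this cone.

The set of color counts may also be given explicitly. The existence of a good characterization then turns out to be a well-known open problem of logic.

**Corollary 5.3.** Let $p$ be a sufficiently large constant. Deciding whether a given list $\Phi\subset\mathbb Z_+^p$ equals $\Phi(G)$ for some $G$ is in NP. It is in P if and only if $\mathsf E=\mathsf{NE}$. It is in coNP if and only if the complement of every first-order spectrum is a spectrum (Asser's problem).

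Proof. The spectra are the sets of positive integers in $\mathsf{NE}$ [10], so the last condition says that $\mathsf{NE}=\mathsf{coNE}$.

By Lemma 2.1 we may translate $\Phi$ so that each coordinate has minimum 0. In $\Phi(G)$ each coordinate takes all values between its extremes [1, Lemma 5.1], so we may reject unless all entries are less than $|\Phi|$. Compute $h(A)=\max_{x\in\Phi}\sum_{i\in A}x_i$ and check in polynomial time that $\Phi=B(h)$. What remains is an instance of (1) with $O(\log|\Phi|)$ bits. As (1) is in $\mathsf{NE}$, this gives membership in NP and both "if" statements.

Conversely, given $n$, compute $h^*$. Reject if it is not a polymatroid, and otherwise list $B(h^*)$. This takes time $n^{O(1)}=2^{O(\log n)}$. So if the list problem is in P or in coNP, then $\mathcal L$ is in $\mathsf E$ or in $\mathsf{coNE}$, respectively. The completeness of $\mathcal L$ finishes the proof. □

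Parallel edges have been allowed throughout, but they matter little. Subdividing an edge of $S_i$ within its category adds $u_{\{i\}}$ to $h_G$, and so does attaching a pendant edge of that category. Hence an integer polymatroid $h$ is realizable if and only if $h+h(N)\sum_iu_{\{i\}}$ is realizable by a simple graph. Theorem 2.3 therefore describes the sets $\Phi(G)$ of simple graphs up to translation, and Theorems 4.2 and 5.2 hold for simple graphs too.
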